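# Data-Driven Power Control over Interfering Links: The Exact Tail Exponent and a Clique-Number Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote estimation of independent, possibly unstable, linear Gaussian plants over links that interfere with one another. Each sensor sees only its own data and acknowledgements. Its transmission power, which has no peak limit, is a constant plus a fixed positive definite quadratic form in its incremental innovation, or plus a power of that form. We determine the exact tail exponent of the stationary total power for arbitrary interference gains. The exponent is finite only if the links on some interference cycle share an unstable growth rate. For identical plants, quadratic controllers and an exponential loss law on an undirected graph with equal gains, the mean-square stability threshold is set by the clique number. Constant powers are limited by the spectral radius instead. No common monotone memoryless controller improves on the clique threshold with bounded mean power. If each sensor privately draws its exponent once, then almost surely all moments stay bounded, at arbitrarily small stationary mean power. Stability exactly at the threshold is not decided.

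## 1 Introduction

A wireless sensor can save energy by spending it on the packets that matter. Wu, Li, Quevedo, Lau and Shi [1] proposed to make the transmission power a quadratic function of the incremental innovation, that is, the part of the local estimate that the receiver cannot predict. For one link and a stable plant they obtained the minimum mean-square error (MMSE) estimator in closed form. They left unstable plants open. Optimal state-dependent power control for one link is studied in [2, 3].

When several sensors share a band, this rule has an evident danger. A sensor that raises its power makes its neighbours lose packets. Their innovations grow, so they raise their powers too. With unstable plants, such a power race escalates exponentially.

For constant powers the limit imposed by interference is classical. A common target signal-to-interference-plus-noise ratio (SINR) is feasible exactly when its product with the Perron root of the gain matrix is less than one [4, 5]. Remote estimation under SINR models has been treated through games and Markov decision processes [6, 7]. Closest in mechanism are the schedulers of [8, 9], which favour loops with large errors but rely on an arbitration step to select a winner. Power-law tails caused by exogenous packet losses appear in [10]. To our knowledge, the stability region of interfering data-driven power controllers has not been determined.

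In this paper we determine it, up to its boundary, for time-invariant positive definite weights and without a peak power limit. The main contributions are as follows.

1. We give a formula for the tail exponent $\kappa^*$ of the total power (Theorem 4.5). It covers any number of links, any gain matrix and a general class of loss laws. Complex eigenvalues and Jordan blocks are allowed. Quadratic controllers are mean-square stable if $\kappa^*>1$ and unstable if $\kappa^*<1$.

2. We show that $\kappa^*$ is finite exactly when the links on some interference cycle share an unstable growth rate (Corollary 4.6). Without such a resonance all moments are bounded, however strong the interference is.

3. For the exponential loss law, identical links and an undirected interference graph with gain $g$ and clique number $K\ge2$, the threshold for quadratic controllers is
$$2g\,(1-1/K)\log\rho(A)=1$$
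(Theorem 4.7). On the complete graph with $N$ links, the admissible value of $\log\rho(A)$ is $N$ times that of the best constant powers. Beyond the threshold, no common nondecreasing function of the innovation norm keeps both error and mean power bounded (Theorem 4.8).

4. We show that one private random draw per sensor, made without any knowledge of the network, almost surely removes every resonance. The stationary mean power can then be made arbitrarily small while all moments stay bounded (Theorem 4.9).

The proofs use several known ideas: stability through a scaling limit [11], uniform bounds on ergodic sums through invariant measures [12], Lyapunov functions containing negative powers of norms [13], Harris' theorem [14] and the Motzkin–Straus theorem [15].

Sections 2 and 3 describe the network and the controller. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. Two technical proofs are in the Appendix.

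*Notation:* Logarithms are natural, $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. A positive number divided by zero is $\infty$. The spectral radius of $A$ is $\rho(A)$, and $A'$ is its transpose. For a block vector $v=(v_1,\dots,v_N)$, $\operatorname{supp}v=\{i:v_i\ne0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 State Estimation over Interfering Links

Link $i\in\{1,\dots,N\}$ monitors the plant
$$x_{i,k+1}=A_ix_{i,k}+w_{i,k},\qquad y_{i,k}=H_ix_{i,k}+w^y_{i,k},$$
where $x_{i,k}\in\mathbb R^{n_i}$. The noises are independent, white, zero-mean and Gaussian, with covariances $Q_i^w\succeq0$ and $R_i\succ0$. The pair $(A_i,H_i)$ is detectable and $(A_i,(Q^w_i)^{1/2})$ is stabilizable. Put $n=\sum_in_i$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$.

### 2.1 Local Estimates

As in [1], each sensor runs a Kalman filter in steady state, with error covariance $\overline P_i$ and $\hat x^s_{i,0}=0$. Thus [16]
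$$\hat x^s_{i,k}=A_i\hat x^s_{i,k-1}+\eta_{i,k},$$
where the $\eta_{i,k}$ are i.i.d. $\mathcal N(0,W_i)$ with $W_i=A_i\overline P_iA_i'+Q_i^w-\overline P_i$. The local error at time $k$ is independent of $\eta_{i,1},\dots,\eta_{i,k}$.

The range of $W_i$ equals that of the Kalman gain, and the filter is stable. Hence $(A_i,W_i^{1/2})$ is stabilizable. We exclude the trivial case $W_i=0$.

### 2.2 Wireless Communication Model

Sensor $i$ sends $\hat x^s_{i,k}$ with power $\omega_{i,k}\ge0$. After normalization by the direct gain,
$$\mathrm{SINR}_{i,k}=\frac{\omega_{i,k}}{\sigma_i+\sum_jg_{ij}\omega_{j,k}},$$
where $\sigma_i>0$, $g_{ij}\ge0$ and $g_{ii}=0$. Let $G=(g_{ij})$. The *interference graph* has an edge $j\to i$ when $g_{ij}>0$.

Set $\gamma_{i,k}=1$ if the packet arrives and $\gamma_{i,k}=0$ otherwise, with $\gamma_{i,0}=1$. With $\Upsilon_{i,k}$ i.i.d. uniform on $[0,1]$,
$$\gamma_{i,k}=0\iff\Upsilon_{i,k}\le\exp\big(-\varphi(\mathrm{SINR}_{i,k})\big).\tag{1}$$
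The following assumptions hold throughout.

- **A.1:** The plants and the variables $\Upsilon_{i,k}$ are mutually independent.
- **A.2:** Quantization is negligible, losses are detected, and there is no peak power limit. Sensor $i$ learns $\gamma_{i,k}$ before time $k+1$.
- **A.3:** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, unbounded, and positive on $(0,\infty)$. We set $\varphi(\infty)=\infty$.

The *exponential law* $\varphi(s)=s$ is the channel of [1], with interference added to the noise. Averaging it over i.i.d. Rayleigh fading of the direct gain gives $\varphi(s)=\log(1+s)$, which also satisfies A.3.

### 2.3 Remote Estimators

Estimator $i$ computes the conditional mean $\hat x_{i,k}$ of $x_{i,k}$, given its own arrivals, losses and received packets. The network is *mean-square stable* if $\sup_k\mathbb E|x_{i,k}-\hat x_{i,k}|^2<\infty$ for every $i$.

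## 3 Data-driven Power Control in a Network

Let $k-\tau$ be the last time before $k$ at which link $i$ delivered a packet. The incremental innovation of [1] is $\varepsilon_{i,k}=\hat x^s_{i,k}-A_i^\tau\hat x^s_{i,k-\tau}$. It obeys
$$\varepsilon_{i,k+1}=(1-\gamma_{i,k})A_i\varepsilon_{i,k}+\eta_{i,k+1},\qquad\varepsilon_{i,1}=\eta_{i,1}.\tag{2}$$
We study the controllers
$$\omega_{i,k}=b_i+u_i(\varepsilon_{i,k}),\qquad u_i(x)=(x'Q_ix)^{r_i},\tag{3}$$
where $b_i\ge0$, $Q_i\succ0$ and $r_i>0$. We call them *quadratic* when all $r_i=1$. This is the controller of [1] with a positive definite weight that does not depend on $\tau$.

Under (3), $\varepsilon_k=(\varepsilon_{1,k},\dots,\varepsilon_{N,k})$ is a Markov chain. Put $U(v)=\sum_iu_i(v_i)$. The total power is $\Omega_k=U(\varepsilon_k)+\sum_ib_i$.

Under interference the posterior need not be Gaussian, but the estimate found in [1] is still the conditional mean.

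**Lemma 3.1.** *Suppose each $\omega_{i,k}$ is an even function of $\varepsilon_{i,k}$. Then $\hat x_{i,k}=\hat x^s_{i,k}-(1-\gamma_{i,k})\varepsilon_{i,k}$. The network is mean-square stable if and only if $\sup_k\mathbb E|\varepsilon_k|^2<\infty$.*

*Proof:* Consider the event that the last arrival on link $i$ up to time $k$ occurred at $t<k$. Negating $\eta_{i,t+1},\dots,\eta_{i,k}$ preserves the underlying probability law. On this event it negates $\varepsilon_{i,t+1},\dots,\varepsilon_{i,k}$ and leaves all powers, arrivals and received packets up to time $k$ unchanged. So the conditional mean of $\varepsilon_{i,k}$ after a loss is zero, which gives the formula.

It follows that
$$\mathbb E|x_{i,k}-\hat x_{i,k}|^2=\operatorname{Tr}\overline P_i+\mathbb E\big[(1-\gamma_{i,k})|\varepsilon_{i,k}|^2\big].$$
Together with (2), this gives the equivalence. ∎

We address three problems.

1. Which moments of the error and the power stay bounded under (3)?
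2. How does the quadratic controller compare with constant powers and with other power laws?
3. Can the sensors choose stabilizing parameters without coordination?

They are treated in Sections 4.2, 4.3 and 4.4 respectively.

## 4 Main Results

### 4.1 Preliminaries

For $a>0$ let $D_av=(a^{1/(2r_i)}v_i)_i$. This dilation commutes with $\mathbf A$, and $U(D_av)=aU(v)$. For $v\ne0$ define
$$\Phi(v)=\sum_{i\in\operatorname{supp}v}\varphi\left(\frac{u_i(v_i)}{\sum_jg_{ij}u_j(v_j)}\right).\tag{4}$$
At a large state in direction $v$, the probability that all links in $\operatorname{supp}v$ lose their packets is close to $e^{-\Phi(v)}$.

The function $\Phi$ is dilation invariant. It is lower semicontinuous, since its $i$th term is nonnegative, is continuous into $[0,\infty]$ where $v_i\neq0$, and vanishes where $v_i=0$. Considering the link with the largest $u_i$ gives
$$\Phi(v)\ge\varphi\Big(1\big/\max_i\textstyle\sum_jg_{ij}\Big)>0.\tag{5}$$

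The *rates* of link $i$ are the numbers $2r_i\log|\lambda|$, where $\lambda$ is a nonzero eigenvalue of $A_i$. Let $E_i(\nu)$ be the space of real vectors in the complex span of the eigenvectors of rate $\nu$. It is $\{0\}$ if there are none. Put $E(\nu)=\prod_iE_i(\nu)$.

On $E_i(\nu)$, the map $e^{-\nu/(2r_i)}A_i$ is similar to an orthogonal matrix. Hence, for $0\ne v_i\in E_i(\nu)$, the sequence $e^{-\nu t}u_i(A_i^tv_i)$ is almost periodic and bounded away from zero. It follows that for $0\ne v\in E(\nu)$ the mean
$$\overline\Phi(v)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Phi(\mathbf A^tv)$$
exists, and that
$$\overline\Phi(v)<\infty\iff\text{each }i\in\operatorname{supp}v\text{ has some }j\in\operatorname{supp}v\text{ with }g_{ij}>0.\tag{6}$$

Counting eigenvalues with algebraic multiplicity, set
$$h_i(\nu)=\sum_{\lambda\in\operatorname{spec}A_i}\Big(\log|\lambda|-\frac\nu{2r_i}\Big)_+ .$$
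The central quantity of the paper is
$$\boxed{\ \kappa^*=\inf_{\nu>0}\ \inf_{0\ne v\in E(\nu)}\ \frac{\overline\Phi(v)+\sum_{i\in\operatorname{supp}v}h_i(\nu)}{\nu}\ }\tag{7}$$
with $\inf\emptyset=\infty$. In a race along $v$, the logarithm of the power grows by $\nu$ per slot. The numerator is the rate at which the probability of the race decays. Its first term pays for the lost packets, and its second pays for keeping the faster modes unexcited.

**Adapted norms.** Fix a link and drop its index. Let $\mu_0=1$, and let $\mu_1<\dots<\mu_M$ be the distinct eigenvalue moduli of $A$ that exceed one. Split the state space into real invariant subspaces $X_0\oplus\dots\oplus X_M$. Here $X_0$ belongs to the eigenvalues with $|\lambda|\le1$, and $X_m$, of dimension $d_m$, belongs to those with $|\lambda|=\mu_m$. Write $x^m$, $x^{<m}$ and $x^{\ge m}$ for the corresponding parts of $x$.

Take $\delta>0$ with $2\delta\le\log(\mu_m/\mu_{m-1})$ for all $m\ge1$ and all links. The real Jordan form, with its nilpotent part scaled down, gives norms on the $X_m$ such that $\|Ax\|\le\mu_me^\delta\|x\|$ for $m\ge0$ and $\|Ax\|\ge\mu_me^{-\delta}\|x\|$ for $m\ge1$. Put $\|x\|=\max_m\|x^m\|$ and $a_m=\mu_me^{-\delta}$. For $m\ge1$ we then have $a_m\ge e^\delta$ and
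$$\|Ax^{<m}\|\le a_m\|x^{<m}\|,\qquad\|Ax^{\ge m}\|\ge a_m\|x^{\ge m}\|.\tag{8}$$
Define
$$\chi(x)=\sum_{m=1}^Md_m\log_+\frac{a_m\|x\|}{\|Ax\|},\qquad f(x)=\prod_{m=1}^M\left(\frac{1+\|x\|}{1+\|x^{\ge m}\|}\right)^{d_m},$$
with $\chi(0)=0$. The function $\chi$ is nonnegative and lower semicontinuous, and $1\le f(x)\le(1+\|x\|)^n$. The weight $f$ is large when $x$ is large but its fast modes are small.

For a horizon $T$, put
$$p_m(x)=\min_{0\le t\le T}\frac{\|A^tx\|}{a_m^t},\qquad\beta_T(x)=\prod_{m=1}^M\left(\frac{1+p_m(x)}{1+\|x\|}\right)^{d_m}\le1 .$$
By (8), the sequence $\|A^tx\|/a_m^t$ is the maximum of a nonincreasing and a nondecreasing sequence. It is therefore first nonincreasing and then nondecreasing. So the ratio of its minimum to its initial value is the product of its downward ratios. Thus, for $x\ne0$,
$$\prod_{m=1}^M\left(\frac{p_m(x)}{\|x\|}\right)^{d_m}=\exp\Big(-\sum_{t=0}^{T-1}\chi(A^tx)\Big).\tag{9}$$
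If $M\ge1$ and the orbit reaches zero by time $T$, both sides vanish.

The next lemma controls $f$ for all arrival patterns at once. Its proof is in the Appendix.

**Lemma 4.1.** *Let $T\ge n$. Run (2) for one link from $\varepsilon_0=x$, with arbitrary $\gamma_0,\dots,\gamma_{T-1}$. There is a random variable $Z$, depending only on $x$, $T$ and $\eta_1,\dots,\eta_T$, such that*
$$f(\varepsilon_T)\le Z\,\beta_T(x)f(x).$$
*For each $\theta\in(0,1)$ we have $\mathbb EZ^\theta\le C_\theta T$, where $C_\theta$ does not depend on $x$ or $T$.*

We now restore the link indices. For $v\ne0$ let
$$F(v)=\kappa\log\frac{U(\mathbf Av)}{U(v)}-\Phi(v)-\theta\sum_i\chi_i(v_i),$$
and let $F(0)=-\infty$. When $\theta=0$ the last sum is omitted.

**Lemma 4.2.** *Let $0<\kappa<\kappa^*$. There are $\theta\in[0,1)$, $\delta>0$ and constants $c,C$ such that*
$$\sum_{t=0}^{T-1}F(\mathbf A^tv)\le C-cT\qquad\text{for all }v\ne0,\ T\ge1 .$$
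*If $\kappa^*=\infty$, one can take $\theta=0$.*

*Proof:* If $\kappa^*<\infty$, choose $\theta<1$ with $\theta\kappa^*>\kappa$. Then choose $\delta$ so small that $n\delta<(\theta\kappa^*-\kappa)\nu$ for each of the finitely many positive rates $\nu$. If $\kappa^*=\infty$, take $\theta=0$ and any admissible $\delta$.

The function $F$ is dilation invariant. On the compact set $\mathcal X=\{U=1\}$ it is upper semicontinuous and bounded above. Let $\mathcal Z=\{v\in\mathcal X:\mathbf Av=0\}$, a closed set on which $F=-\infty$. Define $\Theta v=D_{1/U(\mathbf Av)}\mathbf Av$ off $\mathcal Z$, and $\Theta v=v$ on $\mathcal Z$. The numbers
$$s_T=\sup_{v\in\mathcal X}\sum_{t<T}F(\Theta^tv)$$
are subadditive, so it suffices to show that one of them is negative.

Suppose all are nonnegative. For each $T$ choose an orbit segment of length $T$ whose sum is at least $-1$. Let $\mathsf m$ be a weak limit point of the empirical measures of these segments. Upper semicontinuity gives $\int F\,d\mathsf m\ge0$. In particular $\mathsf m(\mathcal Z)=0$. Hence $\Theta$ is continuous $\mathsf m$-almost everywhere, and $\mathsf m$ is invariant. By Poincaré recurrence and Birkhoff's theorem, there is $v\in\mathcal X$ such that
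$$\Theta^{t_l}v\to v\ \text{ for some }t_l\to\infty,\qquad\lim_{T\to\infty}\frac1T\sum_{t<T}F(\Theta^tv)\ge0.\tag{10}$$
The orbit of this $v$ avoids $\mathcal Z$.

Let $i\in\operatorname{supp}v$. Recurrence implies that $A_i^tv_i$ never vanishes. By the Jordan form, there are $\mu>0$ and an integer $j\ge0$ such that
$$A_i^tv_i=t^j\mu^t\,(z_t+o(1)),$$
where $z_t\in E_i(2r_i\log\mu)$ is bounded away from zero and infinity. The direction of $v_i$ is a limit of the directions of $A_i^tv_i$. Hence $v_i\in E_i(\nu_i)$ with $\nu_i=2r_i\log\mu$.

Along $t_l$, the ratios between the numbers $u_i(A_i^tv_i)$, $i\in\operatorname{supp}v$, have positive finite limits. So all the $\nu_i$ equal one number $\nu$. Thus $v\in E(\nu)$, and the first term of $F$ has mean $\kappa\nu$ along the orbit.

If $\nu\le0$, then (5) contradicts (10). If $\nu>0$ and $\kappa^*=\infty$, then $\overline\Phi(v)=\infty$, which also contradicts (10). In the remaining case, convexity of $a\mapsto a_+$ gives
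$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\chi_i(A_i^tv_i)\ge\sum_md_m\Big(\log a_m-\frac\nu{2r_i}\Big)_+\ge h_i(\nu)-n_i\delta$$
for $i\in\operatorname{supp}v$. By (7), the mean in (10) is then at most $\kappa\nu-\theta\kappa^*\nu+n\delta<0$. This is again a contradiction. ∎

### 4.2 The Tail Exponent

With the parameters of Lemma 4.2, define
$$V(v)=(1+U(v))^\kappa\prod_if_i(v_i)^\theta .$$
Write $\mathbb E_x$ for expectation when the chain starts from $\varepsilon_0=x$, with the arrivals at time $0$ also drawn from (1).

**Lemma 4.3.** *Let $0<\kappa<\kappa^*$. There are $T\ge2$ and $C$ such that*
$$\mathbb E_xV(\varepsilon_T)\le\tfrac12V(x)+C\qquad\text{for all }x.\tag{11}$$
*If $\kappa^*=\infty$ and $\theta=0$, the same $T$ and $C$ can be used when each link's innovations and baseline $b_i$ are multiplied by arbitrary factors in $(0,1]$.*

*Proof:* Fix $T\ge\max(n,2)$. We show that
$$\limsup_{U(x)\to\infty}\frac{\mathbb E_xV(\varepsilon_T)}{V(x)}\le C\,T^{2N}e^{-cT},\tag{12}$$
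with $c$ and $C$ independent of $T$. By compactness, it suffices to consider a sequence of initial states with $U(x)\to\infty$ and $D_{1/U(x)}x\to v\in\mathcal X$. All terms $o(1)$ below refer to this sequence. Put $S=\operatorname{supp}v$ and $Y=\max_{i,\,t\le T}\|\eta_{i,t}\|$.

Lemma 4.1 gives
$$\frac{V(\varepsilon_T)}{V(x)}\le\left(\frac{1+U(\varepsilon_T)}{1+U(x)}\right)^{\kappa}\prod_{i\in S}\beta_{i,T}(x_i)^\theta\ \prod_{i=1}^NZ_i^\theta .\tag{13}$$
The $Z_i$ are independent of one another and of the variables $\Upsilon$. Hence $\mathbb E\prod_iZ_i^\theta\le CT^N$.

*Large innovations.* For fixed $T$, the first factor in (13) is bounded by a polynomial in $Y$, uniformly in $x$. Since $\theta<1$, Lemma 4.1 and Hölder's inequality bound the right side of (13) in $L^p$ for some $p>1$, uniformly in $x$. The contribution of $\{Y>B\}$ therefore tends to zero as $B\to\infty$, uniformly in $x$. It remains to bound the contribution of $\{Y\le B\}$ by the right side of (12), for each fixed $B$.

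*The limiting path.* For $i\in S$, let $t_i$ be the first arrival time of link $i$ in $\{0,\dots,T-1\}$, with $t_i=T$ if there is none. There are at most $(T+1)^N$ patterns $(t_i)_{i\in S}$. Fix one, and let $\mathcal E$ be the event that it occurs and $Y\le B$. Define
$$v_i(t)=\begin{cases}A_i^tv_i,&i\in S\text{ and }t\le t_i,\\0,&\text{otherwise.}\end{cases}$$
By (2), $D_{1/U(x)}\varepsilon_t\to v(t)$ for $t\le T$, uniformly on $\mathcal E$. So the first factor of (13) tends to $U(v(T))^\kappa$. If $v(T)=0$, the pattern contributes $o(1)$. Assume therefore that $v(T)\ne0$. Then $v(t)\ne0$ for all $t\le T$.

By (9), the second factor of (13) is at most
$$\exp\Big(-\theta\sum_{t<T}\sum_i\chi_i(v_i(t))\Big)+o(1).$$

*The probability of the pattern.* Call a time $t<T$ *regular* if it is none of the $t_i$. At a regular time $v(t+1)=\mathbf Av(t)$, and every link in $\operatorname{supp}v(t)$ loses its packet. The SINR of each such link converges in $[0,\infty]$, uniformly on $\mathcal E$, to the corresponding ratio in (4). By (1), $\mathcal E$ is contained in an event that depends only on the $\Upsilon_{i,t}$ and has probability at most
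$$\exp\Big(-\sum_{t\text{ regular}}\Phi(v(t))\Big)+o(1).$$

*Summation.* Write $U(v(T))$ as the product of the ratios $U(v(t+1))/U(v(t))$. At the irregular times, of which there are at most $N$, this ratio is at most $\max_{z\in\mathcal X}U(\mathbf Az)$. Since $\chi_i\ge0$, the pattern contributes at most
$$CT^N\exp\Big(\sum_{t\text{ regular}}F(v(t))\Big)+o(1).$$
The regular times form at most $N+1$ intervals, of total length at least $T-N$. Lemma 4.2, applied on each interval, bounds the exponential by $Ce^{-cT}$. Summing over the patterns proves (12).

Choose $T$ so that the right side of (12) is below $1/2$. The function $\mathbb E_xV(\varepsilon_T)$ is bounded on bounded sets, because $V$ has polynomial growth. This gives (11).

When $\theta=0$, Lemma 4.1 is not needed. The argument then uses only upper bounds on the innovations and baselines. So the multiplying factors may vary along the sequence, which proves the last assertion. ∎

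The next lemma shows that every race in (7) occurs with at least the predicted probability. Its proof is in the Appendix.

**Lemma 4.4.** *Let $\nu>0$ and $0\ne v\in E(\nu)$, with $\overline\Phi(v)<\infty$. Start the chain from $\varepsilon_1=\eta_1$. For each $\alpha>0$ there is $c>0$ such that, for all large $T$,*
$$\Pr\big(U(\varepsilon_T)\ge ce^{\nu T}\big)\ge\exp\Big(-T\Big[\overline\Phi(v)+\sum_{i\in\operatorname{supp}v}h_i(\nu)+\alpha\Big]\Big).$$

**Theorem 4.5.** *Under the assumptions of Section 2 and the controllers (3), the following hold.*

1. *The chain $\varepsilon_k$ has a unique stationary law $\pi$. From every initial state it converges to $\pi$ geometrically in total variation.*
2. *The quantity $\sup_k\mathbb E\,\Omega_k^\kappa$ is finite for $0<\kappa<\kappa^*$ and infinite for $\kappa>\kappa^*$.*
3. *The stationary total power satisfies*
$$\lim_{y\to\infty}\frac{\log\pi(\Omega>y)}{\log y}=-\kappa^* .$$

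*In particular, quadratic controllers are mean-square stable with bounded mean power if $\kappa^*>1$. They are not mean-square stable if $\kappa^*<1$.*

*Proof:* There are finitely many rates, so (5) gives $\kappa^*>0$. Fix $0<\kappa<\kappa^*$, and take $V$ and $T$ from Lemma 4.3.

We use Harris' theorem in the following form [14]. Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le V/2+C$. Suppose also that, on each sublevel set of $V$, all the measures $\mathcal P(x,\cdot)$ dominate one nonzero measure. Then $\mathcal P$ has a unique invariant law $\pi$, with $\int V\,d\pi\le2C$, and its iterates converge to $\pi$ geometrically in total variation.

Apply this to the $T$-step kernel. The sublevel sets of $V$ are bounded. By symmetry and $W_i\ne0$, for every vector $z$,
$$\Pr\big(\|z+\eta_{i,k}\|\ge1,\ \|\eta_{i,k}\|\le2\big)\ge\tfrac12\Pr\big(1\le\|\eta_{i,k}\|\le2\big)>0 .$$
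So, from a bounded set of initial states, with probability bounded below we have $1\le\|\varepsilon_{i,T-1}\|\le C$ for all $i$. In that case all SINRs are bounded below. Hence all $N$ packets arrive with probability bounded below, and then $\varepsilon_T=\eta_T$. This gives the required domination.

By uniqueness, $\pi$ is also invariant for the one-step kernel. This proves part 1.

The variables $\varepsilon_1,\dots,\varepsilon_T$ have all moments, so iterating (11) gives $\sup_k\mathbb E\,\Omega_k^\kappa<\infty$. Markov's inequality gives $\pi(\Omega>y)\le Cy^{-\kappa}$. This proves both upper bounds and completes the proof when $\kappa^*=\infty$.

Now let $\kappa>\kappa^*$. By Lemma 4.4 there are $\nu>0$ and $\kappa'<\kappa$ such that $\Pr(U(\varepsilon_T)\ge ce^{\nu T})\ge e^{-\kappa'\nu T}$ for all large $T$. Hence $\mathbb E\,\Omega_T^\kappa\to\infty$.

Under $\pi$, every $\varepsilon_i$ is nonzero almost surely. So all packets of a given slot arrive with some probability $c_1>0$, and the chain then restarts with the law of $\eta_1$. Thus $\pi(U\ge ce^{\nu T})\ge c_1e^{-\kappa'\nu T}$ for large $T$. Taking $T=\lceil\nu^{-1}\log(y/c)\rceil+1$ and letting $\kappa\downarrow\kappa^*$ proves part 3.

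The last assertion follows from part 2 with $\kappa=1$ and Lemma 3.1. ∎

Call a directed cycle of the interference graph *resonant* if all its links share a positive rate. For quadratic controllers, this means that their plants have unstable eigenvalues of a common modulus.

**Corollary 4.6.** *All moments of the powers and estimation errors are bounded in time if and only if there is no resonant cycle.*

*Proof:* A support satisfying (6) contains a directed cycle, and the links of a directed cycle satisfy (6). So $\kappa^*<\infty$ exactly when a resonant cycle exists. Now use Theorem 4.5, Lemma 3.1 and the bound $|\varepsilon_i|\le C\,U(\varepsilon)^{1/(2r_i)}$. ∎

### 4.3 Quadratic Controllers and Cliques

In this subsection $\varphi(s)=s$, $G\ne0$ and $\rho:=\max_i\rho(A_i)>1$. Define
$$L(G)=\max\Big\{p'Gp:\ p\ge0,\ \sum_ip_i=1\Big\}.$$
We say that $G$ is a *graph with gain $g$* if it equals $g$ times the adjacency matrix of an undirected graph. Let $K$ be the size of the largest clique of that graph. The Motzkin–Straus theorem [15] states that $L(G)=g(1-1/K)$.

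**Theorem 4.7.** *For quadratic controllers and the exponential law,*
$$\kappa^*\ge\frac1{2L(G)\log\rho}.\tag{14}$$
*In particular, the network is mean-square stable whenever $2\max_{i,j}g_{ij}\cdot\log\rho\le1$, for any number of links.*

*Equality holds in (14) if $G$ is symmetric and all links have the same $(A_i,Q_i)$. For such links on a graph with gain $g$ and clique number $K$,*
$$\kappa^*=\frac K{2g(K-1)\log\rho}.\tag{15}$$

*Proof:* For $v\ne0$ let $p_i=u_i(v_i)/U(v)$. The Cauchy–Schwarz inequality gives
$$\Phi(v)=\sum_{i:\,p_i>0}\frac{p_i}{(Gp)_i}\ge\frac1{p'Gp}\ge\frac1{L(G)} .$$
Since $h_i\ge0$ and every rate is at most $2\log\rho$, this proves (14). The zero diagonal of $G$ gives $L(G)\le(1-1/N)\max_{i,j}g_{ij}$, which proves the second assertion.

Now let $G$ be symmetric and the links identical. Let $p^*$ attain $L(G)$. The first-order conditions give $(Gp^*)_i=L(G)$ whenever $p_i^*>0$. Take $\nu=2\log\rho$, a nonzero $z\in E_1(\nu)$, and $v_i=\sqrt{p_i^*}\,z$. Along the whole orbit of $v$ the numbers $u_i$ are proportional to $p^*_i$. Hence $\overline\Phi(v)=1/L(G)$. Also $h_i(\nu)=0$, so equality holds in (14). The Motzkin–Straus theorem gives (15). ∎

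For comparison, suppose identical plants use constant powers. The losses on link $i$ are then i.i.d., and by (2) its second moment obeys
$$\Sigma\mapsto e^{-\mathrm{SINR}_i}A\Sigma A'+W_i .$$
By stabilizability, this recursion is bounded exactly when $\mathrm{SINR}_i>2\log\rho$. The Perron–Frobenius feasibility condition [4, 5] then shows that stabilizing constant powers exist if and only if
$$2\rho(G)\log\rho<1.\tag{16}$$

For symmetric $G$, the number $\rho(G)$ is the maximum of $p'Gp$ on the Euclidean unit sphere. Data-driven control replaces that sphere by the simplex. On a graph, the resulting gain $\rho(G)/L(G)$ exceeds the average degree. On the complete graph it equals $N$.

One might hope to pass the clique threshold with a steeper, flatter or discontinuous power law. This is impossible as long as the law is monotone and common to all sensors.

**Theorem 4.8.** *Let all links have the same $(A,W)$, and let $G$ be a graph with gain $g$ and clique number $K\ge2$. Fix $Q\succ0$ and put $|x|_Q=(x'Qx)^{1/2}$. Suppose all sensors use $\omega_{i,k}=\psi(|\varepsilon_{i,k}|_Q)$, where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing. Under the exponential law, if $2g(1-1/K)\log\rho>1$, then*
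$$\sup_k\ \mathbb E\sum_i\big(|\varepsilon_{i,k}|_Q^2+\omega_{i,k}\big)=\infty .$$

*Proof:* Put $L=g(1-1/K)$ and choose $\alpha>0$ with $e^\alpha/L<2\log\rho$. Fix a clique of size $K$. Set
$$c_0=\frac{\min_i\sigma_i}{g(K-1)},\qquad\ell(y)=\log\big(1+\psi(y)/c_0\big).$$
If the values $\ell(|\varepsilon_{i,k}|_Q)$ on the clique differ by at most $\alpha$, then each link of the clique satisfies
$$\mathrm{SINR}_{i,k}\le\frac{c_0+\omega_{i,k}}{g\sum_{j\ne i}(c_0+\omega_{j,k})}\le\frac{e^\alpha}{g(K-1)},\tag{17}$$
where the sum runs over the clique.

By stabilizability, a left eigenvector of $A$ for an eigenvalue of modulus $\rho$ does not annihilate the range of $W$. So there is $w$ in that range with $y_t:=|A^{t-1}w|_Q\ge c\rho^t$ for all $t\ge1$. Infinitely many $T$ satisfy
$$y_T\ge\rho^{1/2}\max_{t<T}y_t,$$
since otherwise $y_t=O(\rho^{t/2})$. Fix such a $T$. Put $\Lambda=\ell(y_T)$ and $J=\lceil T(1+\Lambda)/\alpha\rceil$. Consider the windows
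$$I_{t,j}=\big[\,y_t\rho^{j/(2J)},\ y_t\rho^{(j+1)/(2J)}\,\big],\qquad0\le j<J .$$
For each $t<T$, the increments of $\ell$ over these $J$ windows sum to at most $\Lambda$. Averaging over $j$, we find one $j$ for which $\ell$ varies by at most $T\Lambda/J\le\alpha$ on $I_{t,j}$ for every $t<T$.

Let $z=\rho^{(j+1/2)/(2J)}$ and $\beta=c_2/(JT^n)$, where $c_2\le1/2$ is a small constant. Require, for every link of the clique,
$$|\eta_{i,1}-zw|_Q\le\beta,\qquad|\eta_{i,s}|_Q\le\beta\rho^{s/2}\quad(2\le s\le T).\tag{18}$$
Until the first arrival on link $i$, and for $t\le T$, this gives
$$|\varepsilon_{i,t}-zA^{t-1}w|_Q\le CT^n\beta\rho^t\le\frac{y_t\log\rho}{4J},$$
provided $c_2$ is small enough. Hence $|\varepsilon_{i,t}|_Q\in I_{t,j}$.

At most $C\log(1/\beta)$ of the conditions (18) have radius below one, and each of these has probability at least $c\beta^n$. The product of the remaining probabilities is bounded below, by the Gaussian tail bound. So (18) has probability at least $\exp(-C\log^2(1/\beta))$.

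Given (18), the bound (17) shows that the whole clique loses all its packets at times $1,\dots,T-1$ with probability at least $\exp(-Te^\alpha/L)$. In that case its links have $|\varepsilon_{i,T}|_Q\ge y_T$ and $c_0+\omega_{i,T}\ge c_0e^\Lambda$.

Let $R=\max(2T\log\rho,\Lambda)$. Then $\log(1/\beta)=O(\log R)$. Also $Te^\alpha/L\le(1-c_3)R$ for some constant $c_3>0$. Therefore
$$c_0+\mathbb E\sum_i\big(|\varepsilon_{i,T}|_Q^2+\omega_{i,T}\big)\ge c\,\exp\big(c_3R-C\log^2R\big),$$
which tends to infinity along the chosen $T$. ∎

### 4.4 Selection of Design Parameters

Theorem 4.8 depends on all sensors using the same law. An arbitrarily small difference between their exponents can remove the obstruction.

**Theorem 4.9.** *Consider any network satisfying the assumptions of Section 2, with any $Q_i\succ0$ and $b_i\ge0$. Let each sensor draw $r_i$ once, independently, from a distribution on $(0,\infty)$ without atoms. Let it then use*
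$$\omega_{i,k}=q\,\big(b_i+(\varepsilon_{i,k}'Q_i\varepsilon_{i,k})^{r_i}\big),\qquad0<q\le1 .$$
*For almost every draw, the following hold.*

1. *For every $q$, all moments of the estimation errors and powers are bounded in time.*
2. *The stationary mean total power tends to zero as $q\to0$.*

*Both conclusions also hold for any fixed exponents with no resonant cycle.*

*Proof:* Two links share a positive rate only if $r_i/r_j$ lies in a certain finite set. This has probability zero. The factor $q$ can be absorbed into $Q_i$ and $b_i$, and it does not change the rates. Part 1 now follows from Corollary 4.6.

For part 2, note that $D_q\varepsilon_k$ is the chain for $q=1$ with innovations $D_q\eta_k$ and baselines $qb_i$. Apply the last assertion of Lemma 4.3 with $\kappa=2$. In stationarity it gives
$$\mathbb E\big(1+qU(\varepsilon_k)\big)^2\le C,\tag{19}$$
uniformly in $q$.

Fix a link $i$ and numbers $\alpha,R>0$. For the stationary chain, let
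$$\mathcal B_k=\{qu_i(\varepsilon_{i,k})>\alpha,\ qU(\varepsilon_k)\le R\},\qquad\mathcal B_k'=\mathcal B_k\cap\{\gamma_{i,k}=1\}.$$
On $\mathcal B_k$ the SINR of link $i$ is bounded below independently of $q$. So $\Pr(\mathcal B'_k)\ge c\Pr(\mathcal B_k)$.

Fix $t$, and let $1\le k<l\le t$. On $\mathcal B_k'\cap\mathcal B_l'$, the vector $\varepsilon_{i,l}$ is one of the finitely many sums $\sum_{s=m}^lA_i^{l-s}\eta_{i,s}$ with $k<m\le l$, and $u_i(\varepsilon_{i,l})>\alpha/q$. The probability of this tends to zero as $q\to0$. Bonferroni's inequality gives $t\Pr(\mathcal B_1')\le1+o(1)$. Since $t$ is arbitrary, $\Pr(\mathcal B_1)\to0$.

Finally, (19) gives
$$\mathbb E\big[qu_i(\varepsilon_{i,1})\big]\le\alpha+R\Pr(\mathcal B_1)+C/R .$$
Let $q\to0$, and then let $\alpha\to0$ and $R\to\infty$. ∎

**Remark 4.10.** Stability in Theorem 4.9 needs no knowledge of $N$, $G$ or the other plants. The value of $q$ that meets a given power budget does depend on the network. The moment bounds are for a fixed draw, and they are not claimed to be uniform in $N$, $q$ or the exponents. Indeed, $\mathbb E\,\Omega_k$ is continuous in the exponents, so $\sup_k\mathbb E\,\Omega_k$ is lower semicontinuous. It therefore diverges as the exponents approach a resonant choice with $\kappa^*<1$.

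## 5 Examples

The following values are computed from the formulas above, for quadratic controllers and $\varphi(s)=s$.

### 5.1 Comparison with Constant Powers

Take identical links on the complete graph with $g=1$. For $\rho=1.5$, condition (16) allows constant powers to stabilize at most two links. By (15), quadratic controllers give $\kappa^*>1.23$ and stabilize any number of links.

For $\rho=2$, constant powers fail already for two links. Formula (15) gives $\kappa^*\approx1.44$, $1.08$ and $0.96$ for $K=2$, $3$ and $4$. So, on any graph with gain one, quadratic controllers are mean-square stable exactly when there is no clique of size four. If there is such a clique, every common monotone law fails by Theorem 4.8, while private exponents succeed by Theorem 4.9.

### 5.2 A Directed Ring

Let $N\ge2$ identical links form a ring in which each is disturbed only by its successor, with gain $g$. By (6), a race must involve the whole ring. The inequality of arithmetic and geometric means gives $\Phi\ge N/g$, with equality when all $v_i$ coincide. Hence $\kappa^*=N/(2g\log\rho)$. Every sufficiently long ring is therefore stable, whereas constant powers need $2g\log\rho<1$ for all $N$.

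### 5.3 Resonance of a Subdominant Mode

Let $A_1=2$, $A_2=\operatorname{diag}(2,3)$ and $g_{12}=g_{21}=4$. The only shared rate is $\nu=2\log2$. At this rate the minimum of $\overline\Phi$ is $1/2$, and $h_2(\nu)=\log(3/2)$. Thus
$$\kappa^*=\frac{1/2+\log(3/2)}{2\log2}\approx0.65 .$$
The network is not mean-square stable, although the two spectral radii differ. If the first plant is made more unstable, with $A_1=2.1$, then all moments are bounded.

## 6 Conclusion

We determined the tail exponent of an interfering network of data-driven power controllers with fixed positive definite weights and no peak power limit. Power-law tails arise exactly on resonant interference cycles. For identical links on a graph with equal gains and the exponential loss law, the stability threshold of quadratic controllers is set by the clique number. No common monotone memoryless law improves on it with bounded mean power. Privately drawn exponents almost surely keep all moments bounded. Peak power limits, the holding-time-dependent weights of [1], and the moment of order exactly $\kappa^*$ are not covered.

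## Appendix

*Proof of Lemma 4.1:* If $M=0$, take $Z=1$. Otherwise, (8) gives $p_m(x)\ge\|x^{\ge m}\|$. Hence every factor in
$$\beta_T(x)f(x)=\prod_{m=1}^M\left(\frac{1+p_m(x)}{1+\|x^{\ge m}\|}\right)^{d_m}\tag{20}$$
is at least one.

Suppose first that there is no arrival, so that $\varepsilon_T=A^Tx+\sum_{t=1}^TA^{T-t}\eta_t$. The matrix $A$ is invertible on $X_1\oplus\dots\oplus X_M$. Put
$$\xi=\sum_{t=1}^TA^{-t}\eta_t^{\ge1},\qquad z=x^{\ge1}+\xi,\qquad\zeta=1+\sum_{t=1}^Te^{-\delta t}\|\eta_t\| .$$
By (8) we have $\|\xi\|\le\zeta-1$ and
$$\|\varepsilon_T^{<m}\|\le a_m^T\,\zeta\,(1+p_m(x)),\qquad\|\varepsilon_T^{\ge m}\|\ge a_m^T\|z^{\ge m}\| .$$
Moreover,
$$\|z^{\ge m}\|\ge\tfrac12\min(1,\|z^m\|)\,\big(1+\|z^{\ge m}\|\big)\ge\frac{\min(1,\|z^m\|)}{2\zeta}\,\big(1+\|x^{\ge m}\|\big).$$
Combining these bounds gives
$$\frac{1+\|\varepsilon_T\|}{1+\|\varepsilon_T^{\ge m}\|}\le\max\left(1,\frac{\|\varepsilon_T^{<m}\|}{\|\varepsilon_T^{\ge m}\|}\right)\le\frac{2\zeta^2}{\min(1,\|z^m\|)}\cdot\frac{1+p_m(x)}{1+\|x^{\ge m}\|}.$$
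So the claimed inequality holds with
$$Z^0=\prod_{m=1}^M\left(\frac{2\zeta^2}{\min(1,\|z^m\|)}\right)^{d_m}.$$

By stabilizability, the sum of the first $n$ terms of $\xi$ has a positive definite covariance on $X_1\oplus\dots\oplus X_M$. Thus every marginal $(z^m)_{m\in\mathcal J}$ has a density bounded uniformly in $x$ and $T\ge n$. For $\theta<\theta'<1$,
$$\prod_m\min(1,\|z^m\|)^{-\theta'd_m}\le\sum_{\mathcal J\subseteq\{1,\dots,M\}}\ \prod_{m\in\mathcal J}\|z^m\|^{-\theta'd_m}\mathbf 1\{\|z^m\|\le1\}.$$
The right side has uniformly bounded expectation, because $\theta'd_m<\dim X_m$. Every moment of $\zeta$ is bounded uniformly in $T$. Hölder's inequality now gives $\mathbb E(Z^0)^\theta\le C_\theta$.

If there is an arrival, then $\varepsilon_T$ equals $e_s=\sum_{t=s}^TA^{T-t}\eta_t$ for some $1\le s\le T$. We have $\mathbb Ef(e_s)^\theta\le C_\theta$. When $e_s$ has at least $n$ terms, this follows from the first case with $x=0$. Otherwise it follows from $f(x)\le(1+\|x\|)^n$.

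Since (20) is at least one, $Z=\max\{Z^0,f(e_1),\dots,f(e_T)\}$ has the required properties. ∎

*Proof of Lemma 4.4:* Let $S=\operatorname{supp}v$. Fix $i\in S$, drop its index from $A$ and $\eta$, and put $\mu=e^{\nu/(2r_i)}>1$. The trajectory without arrivals is
$$\tilde\varepsilon_t=\sum_{s=1}^tA^{t-s}\eta_s=A^t\xi+\zeta_t,$$
where now
$$\xi=\sum_{s\ge1}A^{-s}\eta_s^{\ge1},\qquad\zeta_t=\sum_{s\le t}A^{t-s}\eta_s^0-\sum_{s>t}A^{t-s}\eta_s^{\ge1}.$$
These vectors are centred and jointly Gaussian. The vector $\xi$ is nondegenerate on the unstable subspace, and $\mathbb E\|\zeta_t\|^2\le Ct^{2n}$. Gaussian conditioning gives
$$\mathbb E\big[\|\zeta_t\|^2\mid\xi\big]\le C(1+\|\xi\|^2)\,t^{2n}.\tag{21}$$

For $0<\beta<1$, consider the event
$$\|(\xi-v_i)^m\|\le\beta\,T^{-n}\min\big(1,(\mu/\mu_m)^T\big),\qquad1\le m\le M.\tag{22}$$
The density of $\xi$ is bounded below on the unit ball around $v_i$. So (22) has probability at least $c_\beta T^{-n^2}e^{-Th_i(\nu)}$.

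For $y\in X_m$ and $1\le t\le T$, the Jordan form gives $\|A^ty\|\le CT^n\mu_m^t\|y\|$. Hence (22) implies $\|A^t(\xi-v_i)\|\le C\beta\mu^t$ for these $t$.

By (21), Chebyshev's inequality and a union bound, there is a constant $B$, independent of $T$ and $\beta$, with the following property. Given (22), with probability at least $1/2$ we have $\|\zeta_t\|\le B\mu^{t/2}$ for all $t$. Then
$$\|\tilde\varepsilon_t-A^tv_i\|\le C\beta\mu^t+B\mu^{t/2},\qquad1\le t\le T.\tag{23}$$
Let $\mathcal G$ be the event that (23) holds for all $i\in S$. It depends only on the innovations. By independence of the plants,
$$\Pr(\mathcal G)\ge\exp\Big(-T\sum_{i\in S}h_i(\nu)-O(\log T)\Big).$$

On $\mathcal G$, suppose that no link in $S$ has had an arrival at times $1,\dots,t-1$. Then $\varepsilon_{i,t}=\tilde\varepsilon_{i,t}$ for $i\in S$. We have $\|A_i^tv_i\|\ge c\mu^t$. So, by (23), the ratios $\omega_{i,t}/u_i(A_i^tv_i)$ are as close to one as we wish for $t_0\le t\le T$, once $\beta$ is small and $t_0$ is large. Neither choice depends on $T$.

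By (6), the ratios in (4) stay in a compact subset of $(0,\infty)$ along the orbit of $v$. Noise and the links outside $S$ can only lower the SINRs. By monotonicity of $\varphi$ and its uniform continuity on compact sets, we may therefore fix $\beta$ and $t_0$ so that
$$\sum_{i\in S}\varphi(\mathrm{SINR}_{i,t})\le\Phi(\mathbf A^tv)+\alpha/2,\qquad t_0\le t\le T .$$
For $t<t_0$ this sum is bounded by a constant, because of (23) and $\sigma_i>0$.

Hence, given the innovations and $\mathcal G$, all links in $S$ lose all their packets at times $1,\dots,T-1$ with probability at least
$$\exp\big(-T[\overline\Phi(v)+\alpha/2+o(1)]\big).$$
In that case (23) gives $U(\varepsilon_T)\ge ce^{\nu T}$. Multiplying by $\Pr(\mathcal G)$ completes the proof. ∎

## References

[1] J. Wu, Y. Li, D. E. Quevedo, V. Lau and L. Shi, "Data-driven power control for state estimation: A Bayesian inference approach," *Automatica*, 2015. arXiv:1503.07158.

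[2] K. Gatsis, A. Ribeiro and G. J. Pappas, "Optimal power management in wireless control systems," in *Proc. American Control Conference*, 2013, pp. 1562–1569.

[3] X. Ren, J. Wu, K. H. Johansson, G. Shi and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," *IEEE Trans. Automatic Control*, vol. 63, 2018. arXiv:1604.08680.

[4] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Vehicular Technology*, vol. 41, pp. 57–62, 1992.

[5] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Vehicular Technology*, vol. 42, pp. 641–646, 1993.

[6] Y. Li, D. E. Quevedo, V. Lau and L. Shi, "Multi-sensor transmission power scheduling for remote state estimation under SINR model," in *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

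[7] S. Zoppi, T. Soleymani, M. Klügel, M. Vilgelm, S. Hirche and W. Kellerer, "Transmission power control for remote state estimation in industrial wireless sensor networks," arXiv:1907.07018, 2019.

[8] G. C. Walsh, H. Ye and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Systems Technology*, vol. 10, pp. 438–446, 2002.

[9] M. H. Mamduhi, A. Molin, D. Tolić and S. Hirche, "Error-dependent data scheduling in resource-aware multi-loop networked control systems," *Automatica*, vol. 81, pp. 209–216, 2017.

[10] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: Tail distribution and critical value," *IEEE Trans. Automatic Control*, vol. 57, pp. 677–689, 2012.

[11] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Annals of Applied Probability*, vol. 5, pp. 49–77, 1995.

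[12] R. Sturman and J. Stark, "Semi-uniform ergodic theorems and applications to forced systems," *Nonlinearity*, vol. 13, pp. 113–143, 2000.

[13] A. Eskin and G. Margulis, "Recurrence properties of random walks on finite volume homogeneous manifolds," in *Random Walks and Geometry*, de Gruyter, 2004, pp. 431–444.

[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011, pp. 109–117.

[15] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, pp. 533–540, 1965.

[16] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice Hall, 1979.
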